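\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{proposition}{Proposition}

\newcommand{\seqbin}{\textsc{seq\_bin}}
\newcommand{\CH}{\textsc{Change}}
\newcommand{\SM}{\textsc{Smooth}}
\newcommand{\LNV}{\textsc{Increasing\_Nvalue}}
\newcommand{\sumD}{\Sigma_{\mathrm{Di}}}
\newcommand{\true}{\texttt{true}}

\title{A Short Proof of Generalized Arc-Consistency\\
for a Class of Counting Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Petit, Beldiceanu and Lorca:
if \seqbin$(N,X,C,B)$ is counting-continuous and $B$ is monotonic, then the
minimum and maximum numbers of $C$-stretches of prefixes and suffixes suffice
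to enforce generalized arc-consistency. The theorem rests on the absence of
holes among the attainable numbers of stretches, which we obtain by changing
one value in a minimal counterexample. We recover the $O(nd^2)$ time bound for
$n$ variables with at most $d$ values each, and the linear bound for \LNV{} and
for \CH{} with $<$, $\leq$, $>$ or $\geq$.
\end{abstract}

\section{Introduction}

Counting constraints on a sequence of variables are often filtered by computing
the smallest and the largest count compatible with each value. Such a filter is
complete if every count between these two extremes is attained. Computing the
extremes is routine dynamic programming, so the work lies in ruling out holes.

Petit, Beldiceanu and Lorca~\cite{PBL} studied this question for the
meta-constraint \seqbin$(N,X,C,B)$. It imposes a binary constraint $B$ along a
sequence $X$, while $N$ counts the maximal blocks of $X$ along which a binary
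constraint $C$ holds. Their main theorem assumes that $B$ is monotonic and that
the instance is \emph{counting-continuous}, meaning that a change of one
variable moves the count by at most one. It says that the extreme counts then
decide both feasibility and generalized arc-consistency
(GAC)~\cite[Propositions~3 and~4]{PBL}. This gives a GAC algorithm in $O(nd^2)$
time and $O(\sumD)$ space, where $X$ has $n$ variables whose domain sizes have
maximum $d$ and sum $\sumD$.

Our contribution is a simpler proof of this theorem. The original proof compares
the ranges of counts attached to different values, shows that their unions have
no hole, and then analyses by induction on suffixes how a hole could arise. We
work with two complete instantiations instead. At the first variable where they
differ, the larger value can be replaced by the smaller one. This brings them
closer, and it cannot carry a count across a hole. That single step
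(Property~\ref{prop:interval} below) replaces Properties~1--5 and
Proposition~2 of~\cite{PBL}. No result of~\cite{PBL} or of any other paper is
assumed.

Sections~\ref{sec:background} and~\ref{sec:seqbin} fix the terminology.
Section~\ref{sec:theory} proves the feasibility and filtering conditions, and
Section~\ref{sec:algo} derives the algorithm and its complexity.
Section~\ref{sec:related} compares the proof with earlier work, and
Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

Let $X=[x_0,\ldots,x_{n-1}]$ be a sequence of variables, each with a finite
nonempty domain $D(x_i)$ of integers. An \emph{instantiation} $I$ of
$[x_i,\ldots,x_j]$ gives each of these variables $x$ a value $I[x]\in D(x)$.
A \emph{binary constraint} $F$ is a relation on integers. We write $v\,F\,w$
when it contains $(v,w)$, $\neg F$ for its complement, and \true{} for the
relation containing all pairs.

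A \emph{solution} of a constraint is an instantiation of its variables that
satisfies it. A value of a variable is \emph{GAC} if some solution uses it.
\emph{Enforcing GAC} means deleting exactly the values that are not GAC.

Intervals are sets of integers, and $[a,b]=\emptyset$ when $a>b$. We set
$\min\emptyset=+\infty$ and $\max\emptyset=-\infty$.

\section{The SEQ\_BIN Meta-Constraint}\label{sec:seqbin}

Cut an instantiation between any two consecutive values that violate $C$. The
pieces are its \emph{$C$-stretches}. Put $\delta(v,w)=0$ if $v\,C\,w$, and
$\delta(v,w)=1$ otherwise. The number of $C$-stretches of an instantiation $I$
of $[x_i,\ldots,x_j]$, which we call its \emph{count}, is then
\begin{equation}\label{eq:count}
c(I)=1+\sum_{t=i}^{j-1}\delta(I[x_t],I[x_{t+1}]).
\end{equation}
We call $I$ \emph{$B$-coherent} if $I[x_t]\,B\,I[x_{t+1}]$ for all $i\leq t<j$.

\begin{definition}[\cite{PBL}]\label{def:seqbin}
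A solution of \seqbin$(N,X,C,B)$ consists of a $B$-coherent instantiation $I$ of
$X$ such that $c(I)\in D(N)$, together with the value $c(I)$ for $N$.
\end{definition}

Two examples from~\cite{PBL} will be used. \CH$(N,X,R)$ asks that exactly $N$
consecutive pairs satisfy $R$. It is \seqbin$(N',X,\neg R,\true)$ with $N'=N+1$.
\LNV$(N,X)$~\cite{BHLP} asks that $X$ be nondecreasing and take exactly $N$
distinct values. It is \seqbin$(N,X,=,\leq)$.

\section{Consistency of SEQ\_BIN}\label{sec:theory}

We first recall how the extreme counts are computed, for arbitrary $B$ and $C$.
We then show that the two hypotheses leave no hole between the extremes. The
feasibility and filtering conditions follow at once.

\subsection{Extreme Numbers of $C$-stretches}

\begin{notation}
$K$ is the set of counts of the $B$-coherent instantiations of $X$. For
$v\in D(x_i)$, $K(x_i,v)$ is the set of counts of those with $x_i=v$.

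The least and greatest counts of a $B$-coherent instantiation of the suffix
$[x_i,\ldots,x_{n-1}]$ with $x_i=v$ are $\underline{s}(x_i,v)$ and
$\overline{s}(x_i,v)$. For the prefix $[x_0,\ldots,x_i]$ they are
$\underline{p}(x_i,v)$ and $\overline{p}(x_i,v)$. Finally,
\[
\underline{s}(X)=\min_{v\in D(x_0)}\underline{s}(x_0,v)=\min K,\qquad
\overline{s}(X)=\max_{v\in D(x_0)}\overline{s}(x_0,v)=\max K.
\]
\end{notation}

\begin{lemma}\label{lem:dp}
We have $\underline{s}(x_{n-1},\cdot)=1$, $\underline{p}(x_0,\cdot)=1$, and for
$v\in D(x_i)$,
\begin{align}
\underline{s}(x_i,v)&=\min_{w\in D(x_{i+1}),\ vBw}
 \bigl(\underline{s}(x_{i+1},w)+\delta(v,w)\bigr) &&(i<n-1),\label{eq:s}\\
\underline{p}(x_i,v)&=\min_{u\in D(x_{i-1}),\ uBv}
 \bigl(\underline{p}(x_{i-1},u)+\delta(u,v)\bigr) &&(i>0),\label{eq:p}\\
\min K(x_i,v)&=\underline{p}(x_i,v)+\underline{s}(x_i,v)-1.\label{eq:glue}
\end{align}
The same identities hold for $\overline{s}$ and $\overline{p}$, with $\max$ in
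place of $\min$.
\end{lemma}

\begin{proof}
A single variable has count $1$. Equations~\eqref{eq:s} and~\eqref{eq:p} group
the instantiations according to the value next to $x_i$. For~\eqref{eq:glue}, a
$B$-coherent instantiation of $X$ with $x_i=v$ is an independent choice of a
$B$-coherent prefix and a $B$-coherent suffix meeting at $x_i=v$. Adding their
counts includes each term $\delta$ of~\eqref{eq:count} once and the constant $1$
twice.
\end{proof}

In~\cite{PBL} the values with $K(x_i,v)=\emptyset$ are deleted beforehand. This
does not change the four numbers attached to a remaining value, since each of
its $B$-coherent prefixes and suffixes extends to a $B$-coherent instantiation
of $X$.

\subsection{Absence of Holes}

\begin{definition}[\cite{VDT}]\label{def:mono}
$B$ is \emph{monotonic} if the values have a total order $\preceq$ such that,
within the domains of its two variables, $v\,B\,w$ implies $v'\,B\,w'$ whenever
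$v'\preceq v$ and $w\preceq w'$.
\end{definition}

Examples are $<$, $\leq$, $>$, $\geq$ and \true.

\begin{definition}\label{def:cc}
An instance of \seqbin{} is \emph{counting-continuous} if $|c(I)-c(J)|\leq 1$
for any $B$-coherent instantiations $I$ and $J$ of $X$ that differ on exactly
one variable.
\end{definition}

Definition~4 of~\cite{PBL} is worded without the restriction to $B$-coherent
instantiations. It implies Definition~\ref{def:cc}, so our statements hold
whether or not that restriction is understood. Both monotonicity and
counting-continuity are preserved when domains shrink.

\begin{property}\label{prop:interval}
If \seqbin$(N,X,C,B)$ is counting-continuous and $B$ is monotonic, then $K$ is
an interval.
\end{property}

\begin{proof}
Suppose that an integer $k\notin K$ lies between two elements of $K$. Among the
pairs of $B$-coherent instantiations of $X$ with counts on opposite sides of
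$k$, choose one that differs on the fewest variables. Let $x_i$ be the first
variable where the two differ, and name them $I$ and $J$ so that
$I[x_i]\prec J[x_i]$. Let $J'$ be $J$ with the value of $x_i$ replaced by
$I[x_i]$.

Then $J'$ is $B$-coherent. Indeed, it agrees with $I$ on $x_0,\ldots,x_i$ and
with $J$ afterwards, and if $i<n-1$, monotonicity turns
$J[x_i]\,B\,J[x_{i+1}]$ into $I[x_i]\,B\,J[x_{i+1}]$. Hence $c(J')\neq k$, and
$|c(J')-c(J)|\leq1$ by counting-continuity. So $c(J')$ is on the same side of
$k$ as $c(J)$, and the pair $I,J'$ contradicts the choice of $I,J$.
\end{proof}

\subsection{Feasibility}

The next statement contains Proposition~3 of~\cite{PBL}.

\begin{proposition}\label{prop:feasibility}
Let \seqbin$(N,X,C,B)$ be counting-continuous with $B$ monotonic. The set of GAC
values of $N$ is $[\underline{s}(X),\overline{s}(X)]\cap D(N)$. In particular, a
solution exists if and only if this set is nonempty.
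\end{proposition}

\begin{proof}
By Definition~\ref{def:seqbin}, the set of GAC values of $N$ is $K\cap D(N)$. By
Property~\ref{prop:interval}, $K=[\underline{s}(X),\overline{s}(X)]$.
\end{proof}

\subsection{Necessary and Sufficient Filtering Condition}

Fixing one variable gives Proposition~4 of~\cite{PBL}.

\begin{proposition}\label{prop:filtering}
Let \seqbin$(N,X,C,B)$ be counting-continuous with $B$ monotonic. A value
$v\in D(x_i)$ is GAC if and only if
\begin{equation}\label{eq:test}
\bigl[\,\underline{p}(x_i,v)+\underline{s}(x_i,v)-1,\
\overline{p}(x_i,v)+\overline{s}(x_i,v)-1\,\bigr]\cap D(N)\neq\emptyset.
\end{equation}
\end{proposition}

\begin{proof}
The value $v$ is GAC if and only if $K(x_i,v)$ meets $D(N)$.
Property~\ref{prop:interval}, applied with $D(x_i)$ reduced to $\{v\}$, shows
that $K(x_i,v)$ is an interval, possibly empty. By Lemma~\ref{lem:dp}, it is the
interval in~\eqref{eq:test}.
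\end{proof}

\section{GAC Filtering Algorithm}\label{sec:algo}

Propositions~\ref{prop:feasibility} and~\ref{prop:filtering} justify the
following three phases.
\begin{enumerate}
\item Compute $\underline{s}$, $\overline{s}$, $\underline{p}$ and
$\overline{p}$ for all values, by Lemma~\ref{lem:dp}.
\item Intersect $D(N)$ with $[\underline{s}(X),\overline{s}(X)]$.
\item Delete from each $D(x_i)$ the values that fail~\eqref{eq:test}.
\end{enumerate}
This is the algorithm of~\cite{PBL} without its two preliminary steps, which
find the order $\preceq$ and remove the values lying in no $B$-coherent
instantiation. Here the order occurs only in the proof, and those values
fail~\eqref{eq:test} because their interval is empty.

For the complexity bounds, domains are listed in increasing order, and testing
$B$ or $C$ on a pair or updating a bound of $N$ takes constant time. A
\emph{step} is the evaluation of one recurrence of Lemma~\ref{lem:dp} on a whole
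domain, from the results on the adjacent domain.

\begin{proposition}\label{prop:algo}
Let \seqbin$(N,X,C,B)$ be counting-continuous with $B$ monotonic. The algorithm
enforces GAC in $O(nd^2)$ time and $O(\sumD)$ space. Its time is $O(\sumD)$ if
each step takes time linear in the total size of the two domains involved.
\end{proposition}

\begin{proof}
By Propositions~\ref{prop:feasibility} and~\ref{prop:filtering}, the values kept
are exactly those used by a solution. Every solution therefore survives, and one
pass is enough.

Phase~1 stores four numbers per value and performs $4(n-1)$ steps. These cost
$O(d^2)$ each, or $O(\sumD)$ in total under the additional assumption. After
Phase~2 we have $D(N)\subseteq[1,n]$. Tabulate $t(k)=|D(N)\cap[1,k]|$ for
$0\leq k\leq n$. A nonempty interval $[a,b]\subseteq[1,n]$ meets $D(N)$ if and
only if $t(b)>t(a-1)$, so each test~\eqref{eq:test} takes constant time. Since
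$n\leq\sumD$, Phases~2 and~3 take $O(\sumD)$ time and space.
\end{proof}

Two observations give the linear-time applications of~\cite{PBL}. The first
concerns the cost of a step, the second counting-continuity.

\begin{property}\label{prop:linear}
If $B,C\in\{<,\leq,=,\neq,\geq,>,\true\}$, then each step can be performed in
time linear in the total size of the two domains involved.
\end{property}

\begin{proof}
Consider~\eqref{eq:s}; the other three recurrences are treated alike. For a
given $v$, split $D(x_{i+1})$ into the parts $w<v$, $w=v$ and $w>v$. On each
part, $\delta(v,w)$ and the truth value of $v\,B\,w$ are constant, so we only
need the minimum of $\underline{s}(x_{i+1},\cdot)$ on each part. Two scans give
the minima over all initial and final segments of $D(x_{i+1})$. One merge of the
two domains locates the split for every $v$.
\end{proof}

\begin{property}\label{prop:transitive}
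If the relations $B\wedge C$ and $B\wedge\neg C$ are both transitive, then
\seqbin$(N,X,C,B)$ is counting-continuous.
\end{property}

\begin{proof}
Changing $x_0$ or $x_{n-1}$ affects at most one term of~\eqref{eq:count}.
Changing a value $v$ between fixed neighbours $u$ and $w$ affects only
$\delta(u,v)+\delta(v,w)\in\{0,1,2\}$. In a $B$-coherent instantiation,
transitivity shows that the sum $0$ forces $u\,C\,w$ and that the sum $2$ forces
$u\,\neg C\,w$. So $0$ and $2$ cannot both occur for the same $u$ and $w$.
\end{proof}

\subsubsection*{The \CH{} constraint}
Let $R\in\{<,\leq,>,\geq\}$. Here $B=\true$ is monotonic, and the two relations
of Property~\ref{prop:transitive} are $\neg R$ and $R$, which are transitive. By
Proposition~\ref{prop:algo} and Property~\ref{prop:linear}, GAC is enforced in
$O(\sumD)$ time and space. As in~\cite{PBL}, GAC is not claimed for
$R\in\{=,\neq\}$ or for the variant \SM, which need not be counting-continuous.

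\subsubsection*{The \LNV{} constraint}
Here $B$ is $\leq$, which is monotonic, and the two relations are $=$ and $<$,
which are transitive. Again GAC is enforced in $O(\sumD)$ time and space. The
restriction to $B$-coherent instantiations in Definition~\ref{def:cc} matters in
this case, since $(0,0,0)$ and $(0,1,0)$ have counts $1$ and $3$.

\section{Related Work}\label{sec:related}

The theorem, the notion of counting-continuity, the identities of
Lemma~\ref{lem:dp}, the algorithm and its acceleration by running minima are due
to Petit \emph{et al.}~\cite{PBL}, who generalized an algorithm for
\LNV~\cite{BHLP}. Their proof shows that two values with a common successor
under $B$ have overlapping or adjacent ranges of suffix counts
(Properties~1--3). Monotonicity supplies such a successor (Property~4), so the
ranges at $x_0$ cover $[\underline{s}(X),\overline{s}(X)]$ (Proposition~2). A
separate induction is then needed to show that each range is filled
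(Property~5). It reduces a hole to a particular configuration of two ranges,
which is excluded by changing one variable. Our proof also ends with a change of
one variable, but it reaches that change directly and involves neither ranges
nor the recurrences.

Katsirelos, Narodytska and Walsh~\cite{KNW} enforce GAC in $O(nd^2)$ time
without counting-continuity. They use another notion of monotonicity, in which
both arguments of $B$ may be moved in the same direction, and which
excludes~$\leq$. By a case analysis over the positions of the sequence, they show
that each set of suffix counts is a progression of step two, or an interval
flanked by such progressions. The cumulative table for $D(N)$ in
Proposition~\ref{prop:algo} follows their Lemma~9.

Their structure theorem does not extend to Definition~\ref{def:mono}. Let $B$ be
$\leq$, let $C=\{(0,0),(0,3),(0,4)\}$, and take the domains $\{0\}$, $\{0,1\}$,
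$\{0,2\}$, $\{0,3\}$, $\{4\}$. The $B$-coherent instantiations are $00004$,
$00034$, $00234$ and $01234$. Thus $K=\{1,2,4,5\}$, which has neither form. With
$D(N)=\{3\}$, the example also shows that Proposition~\ref{prop:feasibility}
fails without counting-continuity. Our proof uses only the case $w'=w$ of
Definition~\ref{def:mono}, so it covers counting-continuous instances under
either notion of monotonicity. It does not reprove the results of~\cite{KNW} for
other instances.

The principle behind Property~\ref{prop:interval} is classical: an integer
function that changes by at most one along the edges of a connected graph takes
an interval of values. It is a standard route to interpolation theorems for
graph parameters; see, \emph{e.g.},~\cite{Zhou,Punnim}. Joining solutions by
lowering one coordinate at a time is also familiar, for instance from the work
of Gopalan \emph{et al.}~\cite{GKMP} on Boolean formulas. What we add is the
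application of these ideas to \seqbin, through the exchange at the first
differing variable.

\section{Conclusion}\label{sec:conclusion}

For counting-continuous instances of \seqbin{} with a monotonic $B$, the
completeness of filtering by extreme counts follows from one exchange of values.
Each hypothesis is used once: monotonicity makes the exchange legal, and
counting-continuity prevents it from skipping a count. The rest of the theorem
is the computation of shortest and longest paths along the sequence.

\end{document}
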